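\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\De}{\Delta}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newcommand{\uv}{\underline v}
\newcommand{\ov}{\overline v}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Id}{Id}

\title{Critical stochastic games and the range of the\\ constant-payoff property}
\author{Claude}
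\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Oliu-Barton \cite{OB} approached the constant-payoff conjecture for general
evaluations through games whose state moves at a rate proportional to the
discount rate. We determine how far this approach reaches. Call a finite
zero-sum stochastic game \emph{critical} if, for every $\ep>0$, both players
have asymptotically $\ep$-optimal stationary strategies that are affine in the
discount rate. We prove that each of the following is equivalent to criticality:
the limit game played with affine strategies has a value; for every $\ep>0$,
rules that use only the state and the current discount rate are $\ep$-optimal
for all deterministic evaluations of small total variation; the values converge
along history-dependent evaluations of vanishing total variation.
For an arbitrary finite game, we find the exact lower and upper limits of the
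values over history-dependent evaluations whose $p$-th powers have vanishing
variation. The constant-payoff property holds for this class of evaluations if
and only if $p\le p^*$, where $p^*$ is rational or infinite, and is computable
when the data are rational. The critical games are those with $p^*\ge1$.

\tableofcontents

\section{Introduction}

\paragraph{Model.}
A finite zero-sum stochastic game \cite{Sh} has a set of states
$K=\{1,\dots,n\}$, finite action sets $I$ and $J$, a payoff function
$g:K\times I\times J\to[-1,1]$ and a transition function
$q:K\times I\times J\to\De(K)$. At stage $m$ the players know the past and the
state $k_m$, and choose actions $i_m$ and $j_m$ simultaneously. Player~2 pays
$g_m=g(k_m,i_m,j_m)$ to Player~1, and $k_{m+1}$ is drawn from $q(k_m,i_m,j_m)$.
An evaluation $\theta$ gives the stages nonnegative weights $\theta_m$ of sum
one. Player~1 maximizes the expectation of $\sum_m\theta_mg_m$, and Player~2
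minimizes it. We write $v_\theta\in\R^n$ for the vector of values, and $v_\la$
when $\theta_m=\la(1-\la)^{m-1}$. We consider both deterministic weights and
weights that depend on the history.

\paragraph{Selected past results.}
Bewley and Kohlberg \cite{BK} showed that $v_\la$ has a Puiseux expansion, so
that $v_\la=v+O(\la^s)$ for some $v\in\R^n$ and $s>0$. Mertens and Neyman
\cite{MN} showed that $v$ is the uniform value. With one player, $v_\theta$
tends to $v$ when the total variation of $\theta$ tends to $0$
(Renault and Venel \cite{RV}), even for history-dependent weights (Venel and
Ziliotto \cite{VZ}). With two players and deterministic weights, Ziliotto
\cite{Z} proved convergence when $\sum_m|\theta_{m+1}^s-\theta_m^s|\to0$, and
gave a game in which vanishing total variation is not enough. In absorbing
games it is enough that $\|\theta\|=\sup_m\theta_m$ tends to $0$ \cite{CLS,Z}.
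In these games, $v$ is also given by a one-shot problem in which a mixed action
is chosen together with a first-order perturbation of it (Laraki \cite{L}; see
also Sorin and Vigeral \cite{SV}).

\paragraph{The constant-payoff property.}
Sorin, Venel and Vigeral \cite{SVV} asked whether, under good play, the first
fraction $t$ of a long game is worth about $tv$. This holds for discounted games
\cite{COZ}, and for suitable Markov strategies in finite-horizon games
\cite{RZ}. Oliu-Barton \cite{OB} studied general evaluations, with a positive
answer for absorbing games. His strategies follow a \emph{rule}: at stage $m$
they play a stationary strategy determined by the current discount rate
$\la_m=\theta_m/\sum_{l\ge m}\theta_l$. To go beyond absorbing games, he replaces
probabilities of order $\la^e$ by large multiples of $\la$. He calls a game
critical when near-optimal play has transitions $\Id+\la A+o(\la)$, and obtains
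a limit process with generators $A/(1-t)$.

Two conditions on the transitions, $(H1)$ and $(H2)$, are proposed in \cite{OB}
as sufficient for criticality and for constant payoff. They are not sufficient.
They only restrict cycles of length two, so every game satisfies them once the
stage number modulo $3$ is added to the state, including the game of \cite{Z}
just mentioned. We use no result of \cite{OB}. We take from it two questions:
for which games does the method work, and what happens in the other games?

\paragraph{Main result.}
We use a version of criticality that concerns each player separately and allows
transitions of order one: both players have near-optimal strategies of the form
$x+\la x'$. Theorem~\ref{critical} shows that this condition is necessary as
well as sufficient. Outside the critical class, no choice of rules, however
irregular, is near-optimal for both players along the deterministic evaluations
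of vanishing total variation. The same class is exactly the one in which the
limit game with affine strategies has a value, and exactly the one to which the
convergence theorem of \cite{VZ} extends. In critical games, affine rules have a
limit trajectory that does not depend on the evaluation
(Theorem~\ref{trajectory}).

Theorem~\ref{threshold} covers every finite game. For history-dependent
evaluations, it identifies the exact regularity needed for convergence of the
values and for constant payoff, and the exact lower and upper limits when that
regularity is missing. Ziliotto's exponent $s$ is a lower bound for the
threshold $p^*$, and the two can differ.

The necessity statements concern history-dependent evaluations, or deterministic
evaluations played with rules. We do not characterize convergence along
deterministic evaluations with unrestricted strategies. Section~\ref{examples}
shows that this is a strictly weaker property.

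\section{Stochastic games}

Vectors of $\R^n$ are indexed by the state. Inequalities, suprema and limits of
vectors are coordinatewise, $\|\cdot\|$ is the supremum norm, and
$\one=(1,\dots,1)$. We write $q(k,i,j)u=\sum_\ell q(\ell\,|\,k,i,j)u^\ell$, and
we extend $g$ and $q$ bilinearly to $\R^I\times\R^J$. Every definition and
statement given for Player~1 has a symmetric version for Player~2.

\subsection{Strategies}
A history at stage $m$ is a sequence $h_m=(k_1,i_1,j_1,\dots,k_m)$. A strategy
$\si$ of Player~1 maps histories to $\De(I)$. It is stationary if it depends
only on $k_m$, and is then an element of $\De(I)^n$. A pair $(\si,\tau)$ and an
initial state $k$ induce a probability on plays, with expectation
$\E^k_{\si,\tau}$.

\subsection{The cumulated payoffs}
An \emph{evaluation} is a sequence of functions $\theta_m(h_m)\ge0$ whose sum is
$1$ on every play. It is \emph{deterministic} if each $\theta_m$ is constant.
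Evaluations may depend on the history unless stated otherwise. Set
\[
R_m=1-\sum_{l<m}\theta_l,\qquad \la_m=\theta_m/R_m\quad(0/0=0).
\]
The quantities $\la_m$, $R_m$ and $R_{m+1}$ are known at stage $m$. By Dini's
theorem, $R_m\to0$ uniformly on plays. The game is thus a uniform limit of
finite games, and has a value $v_\theta$.

For $t\in[0,1]$ let $\varphi(t)=\inf\{M\ge1:\theta_1+\dots+\theta_M\ge t\}$. This
stopping time is bounded if $t<1$. The cumulated payoff is
\[
\ga^k_\theta(\si,\tau;t)=\E^k_{\si,\tau}\Big[\sum_{m\le\varphi(t)}\theta_mg_m\Big],
\]
and we omit $t$ when $t=1$. Following \cite{Z}, for $0<p<\infty$ and with
$\theta_0=0$, put
\[
\Var_p(\theta)=\sup_{\text{plays}}\ \sum_{m\ge1}|\theta_m^p-\theta_{m-1}^p|,
\qquad
\Var_\infty(\theta)=\|\theta\|=\sup_{\text{plays}}\ \sup_m\theta_m .
\]
Note that $\|\theta\|^p\le\Var_p(\theta)$ for finite $p$.

\subsection{Asymptotically optimal strategies and the limit game}
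An \emph{affine strategy} of Player~1 is a family $\xx=(x+\la x')_\la$ that lies
in $\De(I)^n$ for all small $\la\ge0$. Equivalently, $x\in\De(I)^n$ and, in each
state, $x'$ has sum zero and is nonnegative outside the support of $x$. For two
affine strategies, the discounted payoff $\ga_\la(x+\la x',y+\la y')$ is a
bounded rational function of $\la$. Its limit at $0$, denoted $\ga_0(\xx,\yy)$,
is the payoff of the \emph{limit game}. A stationary strategy has a pure
stationary best reply, so
\begin{equation}\label{guar}
\underline\ga(\xx):=\lim_{\la\to0}\inf_\tau\ga_\la(x+\la x',\tau)
=\min_{\yy}\ga_0(\xx,\yy).
\end{equation}

\begin{definition}
An affine strategy $\xx$ is \emph{$\ep$-optimal} if
$\underline\ga(\xx)\ge v-\ep\one$. The game is \emph{critical} if both players
have $\ep$-optimal affine strategies for every $\ep>0$.
\end{definition}

\begin{definition}
A \emph{rule} of Player~1 is an arbitrary map $\xx:[0,1]\to\De(I)^n$. Given
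$\theta$, it plays $\xx(\la_m)$ at stage $m$. Its guarantee is
\[
\underline r(\xx)=\liminf_{\substack{\Var_1(\theta)\to0\\ \theta\text{ deterministic}}}
\ \inf_\tau\ga_\theta(\xx,\tau).
\]
It is \emph{$\ep$-optimal} if $\underline r(\xx)\ge v-\ep\one$.
\end{definition}
An affine strategy becomes a rule once it is extended, in any way, to large
values of $\la$.

\subsection{The general constant-payoff property}
\begin{definition}
Let $p\in(0,\infty]$. The game has the \emph{$p$-constant-payoff property} if
there are strategies $(\si^\theta,\tau^\theta)$, indexed by all evaluations,
such that as $\Var_p(\theta)\to0$,
\[
\inf_\tau\ga_\theta(\si^\theta,\tau)\to v,\qquad
\sup_\si\ga_\theta(\si,\tau^\theta)\to v,\qquad
\sup_{t\in[0,1]}\|\ga_\theta(\si^\theta,\tau^\theta;t)-tv\|\to0 .
\]
\end{definition}
The conjecture discussed in \cite{OB} is the case $p=\infty$, restricted to
deterministic evaluations.

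For $\la\in[0,1]$ and $u\in\R^n$, let
\[
\Phi^k(\la,u)=\val_{I\times J}\big[\la g(k,i,j)+(1-\la)q(k,i,j)u\big].
\]
Call $u$ a \emph{$\la$-subsolution} if $\Phi(\la,u)\ge u$. Let $\W_p$ be the set
of $w\in\R^n$ for which there are $\la$-subsolutions
\[
u_\la=w+O(\la^p)\qquad\text{for all small }\la>0 .
\]
For $p=\infty$ this means $u_\la=w$; such subsolutions are the basis of the
operator approach of Rosenberg and Sorin \cite{RS}. The case $p=1$ is a
one-sided version of Kohlberg's invariant half-lines \cite{K}. Set
\[
\uv_p=\sup\W_p ,
\]
and define $\ov_p$ symmetrically, as an infimum over supersolutions.

\subsection{Main results}

\begin{theorem}\label{critical}
In every finite stochastic game,
\begin{equation}\label{four}
\sup_{\xx\text{ affine}}\underline\ga(\xx)
=\sup_{\xx\text{ rule}}\underline r(\xx)
=\liminf_{\Var_1(\theta)\to0}v_\theta=\uv_1 .
\end{equation}
The following statements are equivalent.
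\begin{itemize}
\item[(a)] The game is critical.
\item[(b)] The limit game has a value for every initial state.
\item[(c)] Both players have $\ep$-optimal rules for every $\ep>0$.
\item[(d)] $v_\theta$ converges as $\Var_1(\theta)\to0$, over history-dependent
evaluations.
\item[(e)] The game has the $1$-constant-payoff property.
\end{itemize}
\end{theorem}

Since $\|\theta\|\le\Var_1(\theta)$, rules can solve the conjecture in the form
considered in \cite{OB} only in critical games.

\begin{theorem}\label{threshold}
Consider a finite stochastic game, history-dependent evaluations, and
$p\in(0,\infty]$.
\begin{itemize}
\item[(i)] $\displaystyle\liminf_{\Var_p(\theta)\to0}v_\theta=\uv_p$ and
$\displaystyle\limsup_{\Var_p(\theta)\to0}v_\theta=\ov_p$.
\item[(ii)] Player~1 has strategies $\si^\theta$ such that
$\ga_\theta(\si^\theta,\tau;t)\ge t\,\uv_p-o(1)$ as $\Var_p(\theta)\to0$,
uniformly in $\tau$ and $t$.
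\item[(iii)] There is $p^*\in(\mathbb Q\cap(0,1])\cup\{\infty\}$, depending only
on the game, such that the following are equivalent: $p\le p^*$; the values
converge as $\Var_p(\theta)\to0$; the $p$-constant-payoff property holds. If $g$
and $q$ are rational, $p^*$ is computable.
\end{itemize}
\end{theorem}

Thus a game is critical if and only if $p^*\ge1$, and criticality is decidable
for rational data.

For affine strategies $\xx$ and $\yy$, write the transition matrix of
$(x+\la x',y+\la y')$ as $Q+\la Q_1+O(\la^2)$. Let $\Pi$ be the Ces\`aro limit of
the powers of $Q$, and let $A=\Pi Q_1\Pi$.

\begin{theorem}\label{trajectory}
Let $\xx$ and $\yy$ be affine strategies, used as rules, and let
$\Var_1(\theta)\to0$ over history-dependent evaluations.
\begin{itemize}
\item[(i)] $\liminf\,\inf_\tau\ga_\theta(\xx,\tau)=\underline\ga(\xx)$.
\item[(ii)] For every $f:K\times I\times J\to\R$, with
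$\bar f=(f(k,x^k,y^k))_k$, and uniformly in $t$,
\[
\E^k_{\xx,\yy}\Big[\sum_{m\le\varphi(t)}\theta_mf(k_m,i_m,j_m)\Big]
\longrightarrow\Big(\int_0^te^{-\ln(1-s)A}\,\Pi\bar f\,ds\Big)^k .
\]
\item[(iii)] If $\xx$ and $\yy$ are $\ep$-optimal, the limit for $f=g$ is within
$\ep+8n\sqrt\ep$ of $tv$ for all $t$.
\end{itemize}
\end{theorem}

\section{Proofs}

We first prove Theorem~\ref{threshold}. One inequality in (i) comes from a
strategy of Mertens--Neyman type. The other comes from letting Player~2 choose
the weights, at a cost for each change. We then prove Theorem~\ref{critical},
whose main step turns an arbitrary rule into an element of $\W_1$. We end with
Theorem~\ref{trajectory} and with examples.

\subsection{Preliminaries}
We use three facts of real algebraic geometry \cite{BCR}. Quantifiers can be
eliminated, effectively for rational data. Semialgebraic correspondences have
semialgebraic selections. A semialgebraic function of $\la>0$ has a Puiseux
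expansion near $0$, which can be differentiated term by term. We also use that
the variation of a product of sequences satisfies
\begin{equation}\label{prod}
\operatorname{var}(ab)\le\sup|a|\operatorname{var}(b)+\sup|b|\operatorname{var}(a).
\end{equation}

The map $\Phi(\la,\cdot)$ is monotone, and
$\Phi(\la,u+c\one)=\Phi(\la,u)+(1-\la)c\one$. For $\la>0$ it is a contraction
with fixed point $v_\la$. Hence every $\la$-subsolution is at most $v_\la$, and
\[
\uv_p\le v\le\ov_p .
\]
The vector $-\one$ is a subsolution, and so is the maximum of two subsolutions.
Therefore, for each $\ep>0$, there is a single $w\in\W_p$ with $\|w\|\le1$ and
$w\ge\uv_p-\ep\one$.

\begin{lemma}\label{cert}
\begin{itemize}
\item[(i)] Let $w\in\W_p$, with $p\le1$ or $p=\infty$. There are $\bar\la>0$,
$C\ge0$ and a family $(u_\la,x_\la)_{0\le\la\le\bar\la}$ in $\R^n\times\De(I)^n$
such that $u_0=w$ and
\begin{gather}
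\la g(k,x^k_\la,j)+(1-\la)q(k,x^k_\la,j)u_\la\ge u_\la^k
\quad\text{for all }k,j,\label{step}\\
\|u_\la-u_\mu\|\le C|\la^p-\mu^p| .\label{lip}
\end{gather}
For $p=\infty$, condition \eqref{lip} means that $u_\la$ is constant.
\item[(ii)] $\uv_p=\uv_\infty$ for all $p>1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Select semialgebraically a $\la$-subsolution $u_\la$ nearest to $w$. For
$p=\infty$ it is $w$. For $p\le1$ we have $u_\la=w+O(\la^p)$, so its derivative
is $O(\la^{p-1})$, which gives \eqref{lip}. By continuity, $\Phi(0,w)\ge w$. Take
$x_\la$ optimal in $\Phi(\la,u_\la)$.

(ii) Clearly $\W_\infty\subset\W_p$. If $w\in\W_p$, then
$\Phi(\la,w)\ge w-o(\la)$. Hence $w-\ep\one\in\W_\infty$ for every $\ep>0$.
\end{proof}

\subsection{Securing the payoff at all times}
We prove Theorem~\ref{threshold}(ii). The strategy is that of Blackwell and
Ferguson \cite{BF} and Mertens and Neyman \cite{MN}, run on the clock of
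$\theta$. By Lemma~\ref{cert}(ii), we may assume $p\le1$ or $p=\infty$.

Fix $\ep\in(0,1/4)$. Take $w\in\W_p$ with $\|w\|\le1$ and $w\ge\uv_p-\ep\one$,
and $(u_\la,x_\la)$ as in Lemma~\ref{cert}. Below, $o(1)$ refers to
$\Var_p(\theta)\to0$ with these data fixed. It is uniform in the play and in
$\tau$. Define
\[
s_1=\ep,\qquad s_{m+1}=s_m+\theta_m(g_m-w^{k_{m+1}}),\qquad
N=\inf\{m:s_m<\ep^3\}.
\]
Put $\mu_m=\theta_m\ep^2/s_m^2$ for $m<N$, and $\mu_m=0$ for $m\ge N$. Player~1
plays $x_{\mu_m}$ at stage $m$. When $\|\theta\|$ is small, $\mu_m\le\bar\la$,
and $s_m\ge\ep^3/2$ for all $m\le N$.

Let $Z_m=u_{\mu_m}^{k_m}-\ep^2/s_m$. For $m<N$, a Taylor expansion of $\ep^2/s$
gives
\begin{align*}
Z_{m+1}-Z_m&=\big[\mu_mg_m+(1-\mu_m)u_{\mu_m}^{k_{m+1}}-u_{\mu_m}^{k_m}\big]+e_m,\\
e_m&=(u_{\mu_{m+1}}-u_{\mu_m})^{k_{m+1}}+\mu_m(u_{\mu_m}-w)^{k_{m+1}}+O(\theta_m^2).
\end{align*}
By \eqref{step}, the bracket has nonnegative conditional expectation. Moreover
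$\sum_{m<N}|e_m|=o(1)$. This is clear for $p=\infty$. For $p\le1$, note that
$\mu_m^p=\theta_m^p(\ep/s_m)^{2p}$ before $N$, and that $(s_m)$ has variation at
most $2$. By \eqref{prod}, the variation of $(\mu_m^p)$ is $o(1)$, and
\eqref{lip} applies.

Consequently, for every bounded stopping time $M\le N$,
\begin{equation}\label{stop}
\E\big[w^{k_M}-\ep^2/s_M\big]\ge w^{k}-\ep-o(1).
\end{equation}
On $\{N<\infty\}$ we have $\ep^2/s_N>1/\ep$. Taking $M=\min(N,m)$ and letting
$m\to\infty$ gives $\PP(N<\infty)\le3\ep$ for small $\Var_p(\theta)$. Taking
$M=\min(N,\varphi(r)+1)$ with $r<1$ then gives
\[
\E\big[w^{k_{\varphi(r)+1}}\big]\ge w^k-7\ep-o(1).
\]
The sum $\sum_{m\le\varphi(t)}\theta_m(g_m-w^{k_{m+1}})$ is at least $-\ep$ on
$\{N=\infty\}$, and at least $-2$ everywhere. Its expectation is thus at least
$-7\ep$. Finally,
\[
\sum_{m\le\varphi(t)}\theta_mw^{k_{m+1}}
=\int_0^tw^{k_{\varphi(r)+1}}\,dr+O(\|\theta\|).
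\]
Hence $\ga^k_\theta(\si,\tau;t)\ge tw^k-14\ep-o(1)$. It remains to let $\ep$ tend
to $0$ slowly with $\Var_p(\theta)$. \qed

\subsection{Unfavourable evaluations}
We prove Theorem~\ref{threshold}(i). Let $z=\liminf_{\Var_p(\theta)\to0}v_\theta$.
Part (ii) gives $z\ge\uv_p$, and we show that $z\le\uv_p$. It is enough to treat
finite $p$, because $\Var_2(\theta)\to0$ implies $\|\theta\|\to0$, and
$\uv_2=\uv_\infty$.

Fix $\ep\in(0,1)$, and $\delta>0$ such that $v_\theta\ge z-\ep\one$ whenever
$\Var_p(\theta)\le\delta$. Put $c=\delta\ep/4$ and $C=2/(c\ep)$.

\paragraph{Step 1: an element of $\W_p$.}
For $\la\in[0,1]$ define $f_0(\la)=\one$ and
\begin{equation}\label{dp}
f_{r+1}^k(\la)=\min_{\mu\in[0,1]}
\Big\{C|\mu^p-\la^p|+\Phi^k\big(\mu,f_r(\mu)\big)\Big\}.
\end{equation}
These functions take values in $[-1,1]$ and are $C$-Lipschitz in $\la^p$. By
monotonicity of $\Phi$ they are nonincreasing in $r$. Let $f$ be their limit.
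The choice $\mu=\la$ in \eqref{dp} shows that $f(\la)$ is a $\la$-subsolution.
Since $\|f(\la)-f(0)\|\le C\la^p$, we get $f(0)\in\W_p$.

\paragraph{Step 2: a process of discount rates.}
Fix $r\ge1$ and put $\mu_0=0$. At stage $m\le r$, let $\mu_m$ attain the minimum
that defines $f_{r-m+1}^{k_m}(\mu_{m-1})$. Let $\tau$ play optimally at that
stage in $\Phi^{k_m}(\mu_m,f_{r-m}(\mu_m))$. Set
\[
\rho_m=\prod_{1\le l<m}(1-\mu_l),\qquad
D_m=\sum_{l=1}^m\rho_l|\mu_l^p-\mu_{l-1}^p|,\qquad
X=\sum_{m=1}^r\rho_m\mu_mg_m+\rho_{r+1}.
\]
Backward induction in \eqref{dp} gives, for every $\si$,
\begin{equation}\label{pen}
\E^k_{\si,\tau}[X+CD_r]\le f_r^k(0).
\end{equation}
Since $|X|\le1$ and $f_r\le\one$, we have $\E[D_r]\le2/C$. Thus
$\PP(D_r>c)\le\ep$.

\paragraph{Step 3: the evaluation.}
Let $N$ be the first stage $m\le r$ with $\rho_m<\ep$ or $D_m>c$, and let
$N=r+1$ if there is none. Put $\theta_m=\rho_m\mu_m$ for $m<N$. Spread the
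remaining weight $\rho_N$ evenly over the stages $N,\dots,N+M-1$, where $M$ is a
large integer. This defines an evaluation.

On every play, $\sum_{m<N}|\mu_m^p-\mu_{m-1}^p|\le c/\ep=\delta/4$. In particular
$\mu_m^p\le\delta/4$ for $m<N$. By \eqref{prod}, the variation of $(\theta_m^p)$
before $N$ is at most $\delta/2$. The rest is at most $\delta/4+2M^{-p}$. So
$\Var_p(\theta)\le\delta$ for large $M$.

If $N=r+1$, then $\sum_m\theta_mg_m\le X$. Otherwise
$\sum_m\theta_mg_m\le X+2\rho_N$, and either $\rho_N<\ep$ or $D_r>c$. With
\eqref{pen}, this gives
\[
z^k-\ep\le v^k_\theta\le\sup_\si\ga^k_\theta(\si,\tau)\le f_r^k(0)+4\ep .
\]
Letting $r\to\infty$ yields $\uv_p\ge f(0)\ge z-5\ep\one$. \qed

\subsection{The threshold}
We prove Theorem~\ref{threshold}(iii). By (i), the values converge if and only
if $\uv_p=\ov_p$, and the limit is then $v$. In that case (ii), applied to both
players, gives the $p$-constant-payoff property. Conversely, this property
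implies $v_\theta\to v$. It remains to describe the set of $p$ with
$\uv_p=\ov_p$.

Let $d(w,\la)$ be the distance from $w$ to the set of $\la$-subsolutions. This
function is semialgebraic. Let $e(w)$ be its order in $\la$ at $0$, with
$e(w)=\infty$ if it vanishes for small $\la$. Then $\W_p=\{w:e(w)\ge p\}$.

Describe the graph of $d$ by sign conditions on finitely many polynomials
$P(w,\la,X)$. A graph contains no vertical segment. So at each $(w,\la)$, one of
these polynomials is nonzero as a polynomial in $X$ and vanishes at
$X=d(w,\la)$. For fixed $w$, the same polynomial works for all small $\la$. If
$e(w)$ is finite, two of its monomials $\la^aX^b$ and $\la^{a'}X^{b'}$, with
$b\ne b'$, must have the same order. Hence $e(w)=(a-a')/(b'-b)$.

All finite orders, for both players, therefore lie in a finite set
$E\subset\mathbb Q$. The vectors $\uv_p$ and $\ov_p$ depend on $p$ only through
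the least element of $E\cup\{\infty\}$ that is at least $p$. The gap
$\ov_p-\uv_p$ is nondecreasing in $p$, and is zero for small $p$ because
$v_\la=v+O(\la^s)$. Hence it is zero exactly on an interval $(0,p^*]$, with
$p^*\in E\cup\{\infty\}$. By Lemma~\ref{cert}(ii), $p^*>1$ implies $p^*=\infty$.

For rational data, quantifier elimination computes $E$. For each positive
$p\in E$ and for $p=\infty$, the equality $\uv_p=\ov_p$ is a first-order
statement, and can be decided. \qed

\subsection{Critical stochastic games}

\begin{lemma}\label{affine}
If $\xx$ is affine, then $\underline\ga(\xx)\in\W_1$. Conversely, for every
$w\in\W_1$ there is an affine $\xx$ with $\underline\ga(\xx)\ge w$.
\end{lemma}

\begin{proof}
Let $u_\la=\inf_\tau\ga_\la(x+\la x',\tau)$. It is the value of a Markov decision
process, so it satisfies \eqref{step} with $x_\la=x+\la x'$. Each coordinate is
the minimum of finitely many bounded rational functions of $\la$. Thus $u_\la$
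is Lipschitz near $0$, and $u_0=\underline\ga(\xx)\in\W_1$.

The converse is a form of the marginal value theorem of Mills \cite{Mi}. Take
the semialgebraic family of Lemma~\ref{cert}, so that $u_\la=w+\la h+o(\la)$. Fix
a state $k$, and set
\[
B_{ij}=q(k,i,j)w-w^k,\qquad B'_{ij}=g(k,i,j)+q(k,i,j)(h-w)-h^k .
\]
By \eqref{step}, the mixed action $\xi_\la=x^k_\la$ satisfies
$\xi_\la(B+\la B')\ge-o(\la)$. Let $x$ be a limit point of $\xi_\la$ as
$\la\to0$. Then $xB\ge0$. Let $J_0=\{j:(xB)_j=0\}$. Along the chosen sequence,
\[
\Big(\frac{\xi_\la-x}{\la}\,B\Big)_j\ge-(xB')_j-o(1)\qquad(j\in J_0).
\]
The vectors $(\xi_\la-x)/\la$ lie in the polyhedral cone $\mathcal C$ of feasible
directions of $\De(I)$ at $x$. The cone
$\{((x'B)_j-\zeta_j)_{j\in J_0}:x'\in\mathcal C,\ \zeta\ge0\}$ is polyhedral,
hence closed. So some $x'\in\mathcal C$ satisfies $(x'B+xB')_j\ge0$ on $J_0$.
Since $(xB)_j>0$ outside $J_0$,
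\[
(x+\la x')(B+\la B')\ge-O(\la^2).
\]
Doing this in every state gives an affine strategy for which $w+\la h$ satisfies
\eqref{step} up to $O(\la^2)$. In the $\la$-discounted game it guarantees
$w-O(\la)$.
\end{proof}

\begin{lemma}\label{suff}
Theorem~\ref{trajectory}(i) holds. In particular,
$\underline r(\xx)=\underline\ga(\xx)$ for affine $\xx$.
\end{lemma}

\begin{proof}
The argument is that of \cite[Theorem~3]{Z}. Let $u_\la$ be as in the first part
of the previous proof. It satisfies $\|u_\la\|\le1$, and \eqref{step} and
\eqref{lip} hold with $p=1$. Fix $\eta\in(0,1)$, and let $N$ be the first stage
with $R_N<\eta$. For $m<N$ we have $\la_m\le\|\theta\|/\eta$. If $\|\theta\|$ is
small, \eqref{step} gives
\[
\E\big[\theta_mg_m+R_{m+1}u_{\la_m}^{k_{m+1}}\,\big|\,h_m\big]\ge R_mu_{\la_m}^{k_m}.
\]
By \eqref{prod}, the variation of $(0,\la_1,\dots,\la_{N-1})$ is at most
$2\Var_1(\theta)/\eta$. Summing over $m<N$,
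\[
\ga_\theta^k(\xx,\tau)\ge u_0^k-2\eta-2C\Var_1(\theta)/\eta .
\]
This gives one inequality. Discounted evaluations give the other.
\end{proof}

The next proposition is the converse for rules. We test the rule on evaluations
in which short active periods are separated by long pauses. We then show that
the rule does no better there than a finite automaton with affine transition
probabilities does in the discounted game.

\begin{proposition}\label{rules}
Every rule $\xx$ satisfies $\underline r(\xx)\le\uv_1$.
\end{proposition}

\begin{proof}
Let $z=\underline r(\xx)$ and $\ep\in(0,1)$. Choose $\delta>0$ such that the rule
guarantees $z-\ep\one$ for every deterministic $\theta$ with
$\Var_1(\theta)\le\delta$. Fix an integer $L>4/\delta$, and put $\eta=\ep/L$.

Let $\Lambda$ be a sequence of positive rates tending to $0$, along which
$\xx(\la)$ converges to some $x\in\De(I)^n$. Fix $\la\in\Lambda$ so small that
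\[
\xx(\la)=(1-\eta)x+\eta\xi\ \text{ for some }\xi\in\De(I)^n,
\qquad\text{and}\qquad \la/\beta\le\delta/4,
\]
where $\beta=1-(1-\la)^L$. The second condition can be met because
$\la/\beta\to1/L$. For $0\le a<L$ put
\[
\alpha_a=(1-\beta)\,\eta\,(1-\eta)^{L-1-a},\qquad
\alpha=\sum_a\alpha_a=(1-\beta)\big(1-(1-\eta)^L\big).
\]

\emph{Step 1: an automaton.} In the $\mu$-discounted game, with $\mu$ small, let
Player~1 keep a counter $a\in\{0,\dots,L-1\}$.
\begin{itemize}
\item If $a\ge1$, he plays $\xx(\la)$ and lowers the counter by one.
\item If $a=0$, then for each $a'$, with probability $\mu\alpha_{a'}/\beta$, he
plays $\xi$ and sets the counter to $a'$. With the remaining probability he
plays $x$ and keeps the counter at $0$.
\end{itemize}
Player~2 is told the counter at the start of each stage. He faces a Markov
decision process on the pairs $(k,a)$, whose data are affine in $\mu$. The payoff
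of each pure stationary policy is a bounded rational function of $\mu$. So one
such policy $j(k,a)$ is optimal for all small $\mu$, and the value satisfies
$U_\mu(k,a)=U_0(k,a)+O(\mu)$.

The vector $(\max_aU_\mu(k,a))_k$ is a $\mu$-subsolution of the original game.
Indeed, in state $k$, use the mixed action that the automaton plays at a
maximizing counter, and bound each continuation value by its maximum over the
counter. Its limit belongs to $\W_1$. Hence
\begin{equation}\label{wle}
w:=U_0(\cdot,0)\le\uv_1 .
\end{equation}

\emph{Step 2: an equation for $w$.} Let $P$ and $b$ be the transition matrix and
the payoff vector of $(x,j(\cdot,0))$. Let $P^*$ be the Ces\`aro limit of the
powers of $P$. Let $S_a$ be the transition matrix of one stage of
$(\xi,j(\cdot,0))$ followed by $a$ stages of $\xx(\la)$ against
$j(\cdot,a),\dots,j(\cdot,1)$. With $U_\mu=U_\mu(\cdot,0)$,
\[
U_\mu=\mu b+\Big(1-\mu-\frac{\mu\alpha}\beta\Big)PU_\mu
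+\frac\mu\beta\sum_a\alpha_aS_aU_\mu+O(\mu^2).
\]
Letting $\mu\to0$ gives $w=Pw$, so $w=P^*w$. Now multiply the equation by $P^*$,
use $P^*P=P^*$, divide by $\mu$ and let $\mu\to0$. This gives
\begin{equation}\label{eqw}
(\beta+\alpha)w=\beta P^*b+\sum_a\alpha_aP^*S_aw .
\end{equation}

\emph{Step 3: the test evaluations.} Take $\la'\in\Lambda$ with
$\la'<\min(\la,\delta/4)$, and an integer $T$. Divide time into rounds. A round
consists of a pause, during which $\la_m=\la'$, followed by $L$ active stages,
during which $\la_m=\la$. The lengths of the pauses are drawn in advance,
independently and uniformly in $\{1,\dots,T\}$. Each realization defines a
deterministic evaluation $\theta_m=\la_m\prod_{l<m}(1-\la_l)$, whose current
discount rates are the $\la_m$.

The weights increase only at stage $1$ and at the start of an active period.
The remaining weight is multiplied by at most $1-\beta$ in each round. Thus
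\[
\Var_1(\theta)\le2(\la'+\la/\beta)\le\delta ,
\]
and the rule guarantees $z-\ep\one$ for every realization.

Let Player~1 generate $\xx(\la)$ at each active stage with a coin, which selects
$\xi$ with probability $\eta$ and $x$ otherwise. Show the coin to Player~2 after
the stage. This does not lower the guarantee: for a given $\theta$, Player~2
faces a decision process whose state is $(m,k_m)$, and past coins are irrelevant
to it.

In each round, let Player~2 play $j(\cdot,0)$ up to and including the first
active stage at which $\xi$ is selected. For the rest of the round he plays
$j(\cdot,a)$, where $a$ is the number of active stages left, the current one
included. Let $V$ be the resulting payoff vector, averaged over the lengths of
the pauses. Then $V\ge z-\ep\one$.

\emph{Step 4: comparison.} The vector $V$ is the fixed point of an affine map
that describes one round, and this map is a contraction of ratio at most
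$1-\beta$. Let $\la'\to0$ in $\Lambda$, and then $T\to\infty$. The action of the
pause converges to $P^*$. So $V$ converges, and its limit, still denoted $V$,
satisfies $V\ge z-\ep\one$ and
\[
V=P^*\Big[c+(1-\beta-\alpha)P^LV+\sum_a\alpha_aP^{L-1-a}S_aV\Big].
\]
Here $c$ is the expected discounted payoff of one active period. In particular
$V=P^*V$, and therefore
\begin{equation}\label{eqV}
(\beta+\alpha)V=P^*c+\sum_a\alpha_aP^*S_aV .
\end{equation}
In an active period, $\xi$ is selected with probability at most $L\eta=\ep$.
Hence $c$ is within $2\beta\ep$ of $\sum_{l<L}\la(1-\la)^lP^lb$, and
$\|P^*c-\beta P^*b\|\le2\beta\ep$. Subtracting \eqref{eqw} from \eqref{eqV},
\[
(\beta+\alpha)\|V-w\|\le2\beta\ep+\alpha\|V-w\| .
\]
So $\|V-w\|\le2\ep$. With \eqref{wle}, this gives $\uv_1\ge z-3\ep\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{critical}]
Lemmas~\ref{affine} and~\ref{suff}, Proposition~\ref{rules} and
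Theorem~\ref{threshold}(i) give \eqref{four}. Since $\W_1$ is stable under
maxima, both suprema can be approached in all states at once. So (a) and (c) are
each equivalent to $\uv_1=v=\ov_1$. By \eqref{guar}, the maxmin and the minmax of
the limit game are $\uv_1$ and $\ov_1$, which settles (b).
Theorem~\ref{threshold} settles (d) and (e).
\end{proof}

\subsection{The limit trajectory}
We prove parts (ii) and (iii) of Theorem~\ref{trajectory}.

\paragraph{Proof of (ii).}
We use the perturbed test function method, which is classical for singularly
perturbed Markov chains. Fix $t<1$, and for $s\in[0,1)$ let
\[
\psi(s)=\int_s^t\exp\Big(\ln\frac{1-s}{1-r}\,A\Big)\Pi\bar f\,dr .
\]
Then $\psi=\Pi\psi=Q\psi$, $\psi(t)=0$ and $\psi'=-\Pi\bar f-A\psi/(1-s)$. The
vector $F=\bar f+\psi'+Q_1\psi/(1-s)$ thus satisfies $\Pi F=0$. The kernel of
$\Pi$ is the range of $\Id-Q$, so $F=(\Id-Q)\chi$ for a smooth function
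$\chi(s)$.

Put $t_m=1-R_m$, so that $\la_m=\theta_m/(1-t_m)$ and $t_{m+1}=t_m+\theta_m$. For
$m\le\varphi(t)$ we have $t_m\le t$, and a first-order expansion gives
\begin{multline*}
\E\big[\theta_mf(k_m,i_m,j_m)+\psi(t_{m+1})^{k_{m+1}}
+\theta_m\chi(t_m)^{k_{m+1}}\,\big|\,h_m\big]\\
=\psi(t_m)^{k_m}+\theta_m\chi(t_m)^{k_m}+O(\theta_m^2).
\end{multline*}
Sum over $m\le\varphi(t)$. The terms in $\psi$ telescope to
$\psi(0)^k+O(\|\theta\|)$. By \eqref{prod}, the terms in $\chi$ contribute
$O(\Var_1(\theta))$. This proves convergence for each $t<1$. The left side of
(ii) is Lipschitz in $t$ up to an error $O(\|\theta\|)$, with a constant that
does not depend on $\theta$. So the convergence is uniform on $[0,1]$. \qed

\paragraph{Proof of (iii).}
The proof differentiates with respect to the time scale, an idea used in
\cite{COZ}. Write $A=A_1+A_2$, where $A_1$ is the part linear in $x'$ and $A_2$
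is the part linear in $y'$.

A vector $u$ in the range of $\Pi$ is constant on each recurrent class of $Q$,
and its other coordinates are fixed convex combinations of these constants. On
the constants, $A_1$ acts as the generator of a Markov chain. Indeed, for
recurrent $k$,
\[
q(k,x',y)u=\sum_ix'(i)\big(q(k,i,y)u-u^k\big).
\]
The terms with $x(i)>0$ vanish, and $x'(i)\ge0$ in the others. The same holds for
$A_2$. In particular, $e^{rA}$ is nonexpansive on the range of $\Pi$ for
$r\ge0$.

Let $G=\Pi\bar g$. Multiplying $x'$ by $e^a$ and $y'$ by $e^b$ gives new affine
strategies. By (ii), applied to discounted evaluations with $t=1$, their payoff
in the limit game is
\[
\Gamma(a,b)=(\Id-e^aA_1-e^bA_2)^{-1}G .
\]
We use the matrix-forest theorem \cite{CA}. For a generator $H$, the entry
$(c,c')$ of $(\Id-H)^{-1}$ is the total weight of the rooted spanning forests in
which $c$ has root $c'$, divided by the total weight of all rooted spanning
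forests. The weight of a forest is the product of the rates of its edges.

Expanding these products, each recurrent coordinate of $\Gamma(a,0)$ is the mean
of a variable $Y\in[-1,1]$ under a finite law with weights proportional to
$c_\omega e^{ad_\omega}$, where $c_\omega\ge0$ and $0\le d_\omega\le n$. Its
second derivative in $a$ is $\E[(Y-\E Y)(d-\E d)^2]$, which is at most $n^2$ in
absolute value. The same bound holds in the other states, by convex combination.

By $\ep$-optimality, $\Gamma(a,0)\le v+\ep\one\le\Gamma(0,0)+2\ep\one$ for all
$a$. Taylor's inequality then gives $\|\partial_a\Gamma(0,0)\|\le2n\sqrt\ep$. The
same bound holds for $\partial_b\Gamma(0,0)$.

Let $\ga=\Gamma(0,0)$ and $\zeta=(\Id-A)^{-1}\ga$. The derivative of
$\Gamma(a,a)$ at $0$ is $A\zeta$. Hence $\|A\zeta\|\le\kappa:=4n\sqrt\ep$. Since
$\ga=\zeta-A\zeta$,
\[
\|e^{rA}\ga-\ga\|\le(r+2)\kappa\qquad(r\ge0).
\]
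With $r=-\ln(1-t)$, the limit in (ii) equals $\ga-e^{-r}e^{rA}\ga$. Its distance
to $t\ga$ is at most $e^{-r}(r+2)\kappa\le2\kappa$. Finally
$\|\ga-v\|\le\ep$. \qed

\subsection{Classes of games and an example}\label{examples}
Draw an edge from $k$ to $\ell\ne k$ when $v^k=v^\ell$ and
$q(\ell\,|\,k,i,j)>0$ for some $(i,j)$. Call this the \emph{level graph}. The
next result can be used in place of $(H1)$ and $(H2)$.

\begin{proposition}\label{classes}
\begin{itemize}
\item[(i)] If $v_\la^k-v_\la^\ell=O(\la^p)$ whenever $k$ and $\ell$ lie in the
same strongly connected component of the level graph, then $p^*\ge p$.
\item[(ii)] If the level graph has no cycle, then $p^*=\infty$. This covers
absorbing games, and games in which all states have different limit values.
\item[(iii)] A game is critical if $v$ is constant, if $v_\la=v+O(\la)$, or if it
has two states.
\end{itemize}
\end{proposition}

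\begin{proof}
(i) and (ii). Choose a representative $\bar k$ of the component of each state
$k$. Let $\pi\in\R^n$ be constant on components and strictly increasing along
edges between different components. Fix $\ep\in(0,1/4)$, put $c^k=1+2\ep v^k>0$,
and for a small $\eta>0$ define
\[
u_\la^k=v^k+\ep(v^k)^2-7\ep+\eta\pi^k+c^k\big(v_\la^k-v_\la^{\bar k}\big).
\]
We claim that, for $\eta$ and then $\la$ small enough, every possible transition
from $k$ to $\ell$ and every $(i,j)$ satisfy
\[
u_\la^\ell-u_\la^k\ge c^k(v_\la^\ell-v_\la^k),\qquad
g(k,i,j)-u_\la^k\ge c^k\big(g(k,i,j)-v_\la^k\big).
\]
Inside a component, the first inequality is an equality. Otherwise the
difference of its two sides tends to $\ep(v^\ell-v^k)^2+\eta(\pi^\ell-\pi^k)>0$.
In the second inequality, the difference tends to a number at least
$2\ep-\eta\|\pi\|>0$.

It follows that $\Phi^k(\la,u_\la)-u_\la^k\ge c^k(\Phi^k(\la,v_\la)-v_\la^k)=0$.
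So the limit of $u_\la$ belongs to $\W_p$, and to $\W_\infty$ in case (ii). This
limit is within $O(\ep)$ of $v$. The same argument applies to Player~2.

(iii) Suppose that $v$ is constant. Fix $\mu>0$ and let $c=\min_kv_\mu^k$. Let
$h\le0$ differ from $(1-\mu)v_\mu/\mu$ by a multiple of $\one$. Shapley's
equation gives $\val[g(k,i,j)+q(k,i,j)h]=h^k+v_\mu^k$. Hence
$u_\la=c\one+\la h/(1-\la)$ satisfies $\Phi(\la,u_\la)\ge c\one+\la h\ge u_\la$.
Thus $c\one\in\W_1$, and $c\one\to v$ as $\mu\to0$. Player~2 is symmetric. The
case $v_\la=v+O(\la)$ follows from (i). With two states, either $v$ is constant
or (ii) applies.
\end{proof}

Absorbing games can have $v_\la-v$ of order $\sqrt\la$, so $p^*$ can be strictly
larger than the exponent $s$ of \cite{Z}.

\paragraph{A game that is not critical.}
The following game appears in \cite{V} and \cite{Z}. Its states are $a$, $b$ and
two absorbing states $1^*$, $0^*$. The payoff is $1$ in $a$ and $1^*$, and $0$ in
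$b$ and $0^*$. The next state is given by
\[
\text{in }a:\ \begin{pmatrix}a&b\\ b&1^*\end{pmatrix},\qquad\qquad
\text{in }b:\ \begin{pmatrix}b&a\\ a&0^*\end{pmatrix}.
\]
Shapley's equation gives $v_\la^a=1-v_\la^b=1/(2-\sqrt\la)$. So $v^a=v^b=1/2$ and
$p^*\ge1/2$.

Let $p>1/2$, and let $w\in\W_p$ with subsolutions $u_\la$. First, $w^a\le w^b$.
Otherwise a small probability on the right column would give
$\Phi^a(0,w)<w^a$. Thus $u_\la^a\le u_\la^b+O(\la^p)$. Suppose that $w^b>0$, and
let Player~2 use the right column with probability $\sqrt\la$ in state $b$. Since
$u_\la^{0^*}\le0$, the two rows yield at most
\[
(1-\la)\big(u_\la^b+O(\la^{p+1/2})\big)
\qquad\text{and}\qquad
(1-\sqrt\la)\big(u_\la^b+O(\la^p)\big).
\]
Both are smaller than $u_\la^b$ for small $\la$, a contradiction. Therefore
$\uv_p=0$ in $a$ and $b$, and by symmetry $\ov_p=1$ there. Hence $p^*=1/2$. By
Theorem~\ref{critical}, no rule of Player~1 has a positive guarantee in $a$ or
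$b$.

Nevertheless, $v_\theta\to v$ along deterministic evaluations with
$\|\theta\|\to0$. Let $\theta$ have finite support, let $V_m$ be the value of
$\sum_{l\ge m}\theta_lg_l$ from stage $m$, and put $D_m=V_m^a-V_m^b$. By symmetry
$V_m^a+V_m^b=R_m$. Backward induction gives, with $0/0=0$,
\[
0\le D_m=\theta_m+D_{m+1}-\frac{2D_{m+1}^2}{2D_{m+1}+V_{m+1}^b}
\le\theta_m+D_{m+1}-D_{m+1}^2 .
\]
So $D_m\le\|\theta\|+\sqrt{\|\theta\|}$ for all $m$. General deterministic
evaluations follow by approximation. The restriction to rules in
Theorem~\ref{critical}(c), and the use of history-dependent evaluations in
Theorem~\ref{critical}(d), can therefore not be dropped.

\end{document}
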